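# Lattice cones and convexity: stability of minimal points and control measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk proved lower continuity of minimal points of closed convex sets, under boundedness and domination assumptions, for cones with weakly compact bases. We study how far her conclusion extends to positive cones of F-lattices. Suppose the lattice is an ideal of measurable functions over a σ-finite measure. Then all minimal points of closed bounded convex sets are strictly minimal if and only if every positive disjoint sequence with bounded convex hull tends to zero, and in that case her conclusion holds (Theorem 3.1). In an infinite-dimensional $L^p(\mu)$ it holds if and only if $p<1$ (Corollary 3.1).

Our main examples show that this depends on the additivity of the measure. For a Maharam submeasure $\nu$, the conclusion holds in $L^0([0,1];L^0(\nu))$ if and only if $\nu$ has a control measure, although every disjoint sequence in this lattice tends to zero (Theorem 4.1). For Talagrand's submeasure it fails in every nonzero F-lattice that is an ideal of $L^0(\nu)$ (Theorem 4.2).

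**Key-words:** strictly minimal points, lower continuity, F-lattices, Komlós lemma, Maharam submeasures, expanders

## 1 Introduction

Let $Y$ be an **F-lattice**, i.e., a complete metrizable locally solid vector lattice, and let $\mathcal K$ be its positive cone. The topology is given by an F-norm such that $|x|\le|y|$ implies $\|x\|\le\|y\|$. Local convexity is not assumed. A set $B$ is **bounded** if $\sup_{x\in B}\|tx\|\to0$ as $t\to0$. A set $A$ is **$\mathcal K$-lower bounded** if $A\subset B+\mathcal K$ with $B$ bounded.

A point $a_0\in A$ is **minimal**, $a_0\in Min(A|\mathcal K)$, if $A\cap(a_0-\mathcal K)=\{a_0\}$. It is **strictly minimal**, $a_0\in SMin(A|\mathcal K)$, if
$$a_n=a_0-k_n+e_n\in A,\quad k_n\in\mathcal K,\quad e_n\to0\qquad\text{imply}\qquad a_n\to a_0 .$$
This is the sequential form of [1, Definition 2.1]. The **domination property** (DP) is the inclusion $A\subset Min(A|\mathcal K)+\mathcal K$.

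Consider a multivalued mapping $\Gamma$ from a topological space into $Y$. It is **lower continuous** (l.c.) at $u_0$ if every open set that meets $\Gamma(u_0)$ meets $\Gamma(u)$ for $u$ near $u_0$. It is **upper Hausdorff continuous** (u.H.c.) at $u_0$ if, for every $0$-neighbourhood $W$, we have $\Gamma(u)\subset\Gamma(u_0)+W$ for $u$ near $u_0$. We write $\mathcal M(u)=Min(\Gamma(u)|\mathcal K)$.

**Definition 1.1** *The cone $\mathcal K$ is* **stable** *if $\mathcal M$ is l.c. at $u_0$ whenever $\Gamma(u_0)$ is nonempty, closed and convex, $\mathcal M(u_0)$ is bounded, (DP) holds for all $\Gamma(u)$ with $u$ near $u_0$, and $\Gamma$ is l.c. and u.H.c. at $u_0$.*

In this language, Bednarczuk [1, Theorem 4.2] proved that a cone with a weakly compact base in a Banach space is stable. Her report ends by naming the positive cones of $\ell^p$ and $L^p$, $1<p<\infty$, as important cones without such bases. Her basic continuity criterion, however, is valid in every topological vector space. We therefore ask which lattice cones are stable.

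In Section 2 we find two obstructions to stability. The first is an infinite-dimensional normable sublattice, and it is the only one in the classical spaces treated in Section 3. The second is a sequence whose forward convex combinations never converge. In Section 4 we construct such a sequence, of random functions, from any Maharam submeasure without a control measure.

We call a sequence $(k_n)$ **convexly bounded** if its convex hull is bounded, and we put
$$\Lambda(k_n)=\bigcap_m \mathrm{cl\,conv}\{k_n:\ n\ge m\},\qquad \Delta=\Big\{t\in\ell^1:\ t\ge0,\ \sum t_n\le1\Big\}.$$
The set $\Delta$ is compact for coordinatewise convergence. The next lemma will show that our examples are closed sets.

**Lemma 1.1** *Let $(k_n)\subset\mathcal K$ be convexly bounded. Then $Rt=\sum t_nk_n$ defines a continuous linear operator $R:\ell^1\to Y$. If $t^i\in\Delta$, $t^i\to t$ coordinatewise and $Rt^i\to x$, then either $t^i\to t$ in $\ell^1$, or $x-Rt\in s\Lambda(k_n)$ for some $s>0$.*

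**Proof.** For finitely supported $t$ we have $|Rt|\le R|t|\in\|t\|_1\,\mathrm{conv}\{k_n\}$. Together with completeness this gives the first assertion.

Choose $m_i\to\infty$ so slowly that $\sum_{n\le m_i}|t^i_n-t_n|\to0$, and let $\tau^i$ be the restriction of $t^i$ to the indices $n>m_i$. Then $t^i-\tau^i\to t$ in $\ell^1$, so $R\tau^i\to x-Rt$. If $\|\tau^i\|_1\to0$, the first alternative holds. Otherwise $\|\tau^i\|_1\to s>0$ along a subsequence. Since $R\tau^i/\|\tau^i\|_1\in\mathrm{cl\,conv}\{k_n:n>m_i\}$, we obtain $(x-Rt)/s\in\Lambda(k_n)$. □

## 2 Basic results

The criterion mentioned above reads as follows.

**Theorem 2.1 (Bednarczuk [1, Theorem 2.3])** *Suppose that $\Gamma(u_0)\neq\emptyset$, $\Gamma$ is l.c. and u.H.c. at $u_0$, and (DP) holds for $\Gamma(u)$ with $u$ near $u_0$. If $\mathcal M(u_0)\subset\mathrm{cl}\,SMin(\Gamma(u_0)|\mathcal K)$, then $\mathcal M$ is l.c. at $u_0$.*

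To disprove stability we shall always construct closed bounded convex sets $A,A_1,A_2,\dots$, all with (DP), such that
$$A_j\to A\ \text{ in the Hausdorff metric},\qquad 0\in Min(A|\mathcal K),\qquad \inf_j\ \mathrm{dist}\big(0,Min(A_j|\mathcal K)\big)>0. \qquad(*)$$
One then takes $\Gamma(j)=A_j$ and $\Gamma(\infty)=A$ on $\mathbb N\cup\{\infty\}$.

The first obstruction is elementary. It is a variation on examples of Casini and Miglierina [3] and of Daniilidis, De Bernardi and Miglierina [5], and the latter already show that $SMin$ need not be dense in $Min$ for the cone $\ell^2_+$.

**Proposition 2.1** *If $Y$ has a closed normable sublattice of infinite dimension, then there exist sets as in $(*)$.*

**Proof.** The sublattice is a Banach lattice, and we use its norm. It contains a normalized positive disjoint sequence $(e_n)_{n\ge0}$. This sequence is a basis of its closed span $X$, the order of $X$ is coordinatewise, and the coordinate functionals $e_n^*$ have norm one. With $B_X$ the closed unit ball, put
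$$f=\sum_{n\ge0}2^{-n}e_n^*,\qquad f_j=f-2^{-j}e_j^*,\qquad A=B_X\cap\ker f,\qquad A_j=B_X\cap\ker f_j\qquad(j\ge1).$$
If $x\in A$, then $(x-f_j(x)e_0)/(1+2^{-j})$ lies in $A_j$, within $2^{1-j}$ of $x$. The same argument applies with $f$ and $f_j$ exchanged, so $A_j\to A$.

Since $f$ is strictly positive, $Min(A|\mathcal K)=A$. On the other hand, $\mathcal K\cap\ker f_j=\mathbb R_+e_j$. Hence, for $x\in A_j$, the set $A_j\cap(x-\mathcal K)$ is a compact segment whose lower end is minimal and has norm one. Thus $A_j$ has (DP), and all its minimal points have norm one. □

The second obstruction uses no linear functionals.

**Proposition 2.2** *Let $(k_n)\subset\mathcal K$ be convexly bounded with $\Lambda(k_n)=\emptyset$. Suppose that there is a disjoint sequence of nonzero elements $v_n\in\mathcal K$, each disjoint from all the $k_m$. Then there exist sets as in $(*)$.*

**Proof.** Only finitely many $k_n$ can vanish, and we delete them. After rescaling, $\|v_n\|\le2^{-n}$. Then $Pt=\sum t_nv_n$ is continuous on $\Delta$ for coordinatewise convergence. Put
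$$Qt=Pt-Rt,\qquad Q_jt=Qt-t_jv_j,\qquad A=Q(\Delta),\qquad A_j=Q_j(\Delta).$$
These sets are bounded and convex, and the Hausdorff distance between $A_j$ and $A$ is at most $2^{-j}$.

Suppose that $Qt^i$ converges, where $t^i\in\Delta$. Along a subsequence $t^i\to t\in\Delta$ coordinatewise, so $Rt^i$ converges. By Lemma 1.1, $t^i\to t$ in $\ell^1$, and the limit of $Qt^i$ is $Qt$. Thus $A$ is closed, and so is each $A_j$. Moreover,
$$r=\inf\Big\{\|Rt\|:\ t\in\Delta,\ \sum t_n=1\Big\}>0 .$$
Indeed, otherwise Lemma 1.1 would give $t\in\Delta$ with $\sum t_n=1$ and $Rt=0$.

By disjointness, $Qt\le Qs$ means that $t\le s$ and $Rt\ge Rs$, which forces $t=s$. Hence $Min(A|\mathcal K)=A$.

Similarly, $Q_jt\le Q_js$ implies $t_n\le s_n$ for $n\neq j$. The elements $t\in\Delta$ satisfying these inequalities form a compact subset of $\ell^1$. Therefore $A_j\cap(Q_js-\mathcal K)$ is compact and, by Zorn's lemma, contains a minimal point of $A_j$. This is (DP).

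Finally, if $\sum t_n<1$, then $Q_jt$ can be decreased within $A_j$ by increasing $t_j$. So a minimal point $Q_jt$ has $\sum t_n=1$, and $|Q_jt|\ge Rt$ gives $\|Q_jt\|\ge r$. □

In the positive direction we use the following condition:
$$\text{every convexly bounded sequence }(k_n)\subset\mathcal K\text{ with }\Lambda(k_n)\subset\{0\}\text{ tends to }0. \qquad(C)$$
In a Banach space, every cone with a weakly compact base satisfies $(C)$. The condition is related to the convex compactness of Žitković [13].

**Theorem 2.2** *For an F-lattice $Y$ the following are equivalent:*

*(i) $Min(A|\mathcal K)=SMin(A|\mathcal K)$ for every closed convex $\mathcal K$-lower bounded set $A$;*

*(ii) the same equality holds for every closed bounded convex set $A$;*

*(iii) $(C)$ holds.*

*Under these conditions $\mathcal K$ is stable.*

**Proof.** Clearly (i) implies (ii).

(iii)⇒(i). Let $A\subset B+\mathcal K$ with $B$ bounded, and suppose that $a_0$ is minimal but not strictly minimal. Passing to a subsequence, we find $a_n=a_0-k_n+e_n\in A$ with $k_n\in\mathcal K$, $\inf\|k_n\|>0$ and $\|e_n\|\le2^{-n}$. Since $A$ is convex, each $k\in\mathrm{conv}\{k_n\}$ satisfies
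$$0\le k\le|a_0|+\sum|e_n|+|b|\quad\text{for some } b\in B .$$
So $(k_n)$ is convexly bounded. Every convex combination of the $e_n$, $n\ge m$, has F-norm at most $2^{1-m}$. As $A$ is closed, $a_0-\Lambda(k_n)\subset A$. Minimality gives $\Lambda(k_n)\subset\{0\}$, contrary to $(C)$.

(ii)⇒(iii). If $(C)$ fails, then $Y$ is infinite-dimensional, and there is a convexly bounded $(k_n)\subset\mathcal K$ with $\Lambda(k_n)\subset\{0\}$ and $\inf\|k_n\|>0$. The set
$$D=\{y:\ |y|\le Rt\text{ for some }t\in\Delta\}$$
is bounded, convex and solid. If $Y=\bigcup_m mD$, then $\mathrm{cl}\,D$ is a $0$-neighbourhood by Baire's theorem, so $Y$ is normable. In this case (ii) fails by Proposition 2.1 and Theorem 2.1.

Otherwise take $v\in\mathcal K\setminus\bigcup_m mD$ and put
$$A=\Big\{\Big(\sum2^{-n}t_n\Big)v-Rt:\ t\in\Delta\Big\}.$$
This set is bounded and convex. It is closed, because now both alternatives of Lemma 1.1 give $x=Rt$. By the choice of $v$, the inequality $(\sum2^{-n}t_n)v\le Rt$ forces $t=0$, so $0$ is minimal. The points $2^{-n}v-k_n$ show that $0$ is not strictly minimal.

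For the last assertion, note that the set $\Gamma(u_0)$ in Definition 1.1 is $\mathcal K$-lower bounded, and apply (i) and Theorem 2.1. □

## 3 Applications to function spaces

In this section the F-lattice $Y$ is an ideal of $L^0(\mu)$, where $\mu$ is σ-finite. In the proofs of Lemma 3.1 and Theorem 3.1 we replace $\mu$ by an equivalent probability. Convergence in $Y$ implies convergence in measure, since $\sum\|x_n\|<\infty$ implies $\sum|x_n|<\infty$ a.e. Consider the condition
$$\text{every convexly bounded disjoint sequence in }\mathcal K\text{ tends to }0. \qquad(D)$$
The following lemma uses the disjointification method of Kadec and Pełczyński [9].

**Lemma 3.1** *Assume $(D)$, and let $H\subset\mathcal K$ be bounded and convex. A sequence in $H$ that converges in measure converges in $Y$ to the same limit.*

**Proof.** Given sets $E_n$, we write $F_n=\bigcup_{m\ge n}E_m$.

First, $\|x1_E\|\to0$ as $\mu(E)\to0$, for each $x\in\mathcal K$. Otherwise we could choose $E_n$ with $\mu(E_n)\le2^{-n}$ and $\|x1_{E_n}\|>\varepsilon$. The sequence $x1_{F_n}$ is Cauchy by $(D)$, because its successive differences along any subsequence are disjoint and lie in $[0,x]$. It tends to $0$ in measure, hence in $Y$, which is a contradiction.

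Next, this convergence is uniform in $x\in H$. Otherwise there are $x_n\in H$ and $E_n$ with $\mu(E_n)\to0$ and $\|x_n1_{E_n}\|>2\varepsilon$. By the first step we may pass to a subsequence for which $\|x_n1_{F_{n+1}}\|<\varepsilon$. The functions $x_n1_{E_n\setminus F_{n+1}}$ are disjoint and have F-norms greater than $\varepsilon$. Their convex combinations are dominated by elements of $H$. This contradicts $(D)$.

Now let $g_n\in H$ converge in measure. Choose $\varepsilon_n>0$ such that $v=\sum\varepsilon_ng_n$ converges in $Y$. All $g_n$ vanish outside $\{v>0\}$. Hence, for fixed $\delta>0$, the measure of $E_{m,n}=\{|g_m-g_n|>\delta v\}$ tends to $0$ as $m,n\to\infty$. The inequality
$$\|g_m-g_n\|\le\|\delta v\|+\|g_m1_{E_{m,n}}\|+\|g_n1_{E_{m,n}}\|$$
shows that $(g_n)$ is Cauchy in $Y$. □

We also need the following form of the Komlós lemma.

**Lemma 3.2 (Delbaen, Schachermayer [6, Lemma A1.1])** *Let $k_n\ge0$ be random variables whose convex hull is bounded in $L^0(\mu)$. Suppose that $\mu(k_n>\alpha)>\alpha$ for some $\alpha>0$ and all $n$. Then some $g_m\in\mathrm{conv}\{k_n:n\ge m\}$ converge a.e. to a finite function $g\neq0$.*

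**Theorem 3.1** *Let the F-lattice $Y$ be an ideal of $L^0(\mu)$, with $\mu$ σ-finite. The conditions of Theorem 2.2 are equivalent to $(D)$. In particular, $(D)$ implies that $\mathcal K$ is stable.*

**Proof.** If $(k_n)$ is disjoint, then an element of $\Lambda(k_n)$ is disjoint from every $k_n$, and therefore from itself. Thus $(C)$ implies $(D)$.

Assume $(D)$, and let $(k_n)\subset\mathcal K$ be convexly bounded with $\Lambda(k_n)\subset\{0\}$. If $k_n$ did not tend to $0$ in measure, Lemma 3.2 would apply to a subsequence. By Lemma 3.1, the resulting $g\ne0$ would belong to $\Lambda(k_n)$. So $k_n\to0$ in measure and, by Lemma 3.1 again, in $Y$. □

### 3.1 Lebesgue and Lorentz cones

**Corollary 3.1** *(a) Let $\mu$ be σ-finite, $0\le p\le\infty$ and $\dim L^p(\mu)=\infty$. The positive cone of $L^p(\mu)$ is stable if and only if $p<1$.*

*(b) Let $1<p<\infty$. The positive cone of the Lorentz space $L^{p,q}[0,1]$, $0<q\le\infty$, is stable if and only if $q<1$. The positive cone of the Fréchet space $\bigcap_{1\le r<p}L^r[0,1]$ is stable.*

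**Proof.** The spaces in the negative assertions are normable, so Proposition 2.1 applies. For the others we verify $(D)$. Let $(d_n)\subset\mathcal K$ be disjoint.

In $L^0(\mu)$ we always have $d_n\to0$. If $0<p<1$ and $\int d_n^p\,d\mu\ge c>0$ for all $n$, then
$$\int\Big(\frac{d_1+\dots+d_m}{m}\Big)^p d\mu\ge c\,m^{1-p}\to\infty .$$

In (b), the Lebesgue measure $\lambda$ of the support of $d_n$ tends to $0$. For the Fréchet space, $(D)$ then follows from Hölder's inequality. In $L^{p,q}$, $q<1$, suppose that
$$\|d_n\|_{p,q}^q=\int_0^\infty\lambda(d_n>t)^{q/p}t^{q-1}\,dt\ge2c>0 .$$
The integral over any fixed interval $[0,s]$ tends to $0$. After passing to a subsequence, we therefore find disjoint intervals $J_n$ such that the $n$-th integral over $J_n$ is at least $c$. Hence $\|d_1+\dots+d_m\|_{p,q}^q\ge cm$, and the averages are again unbounded. □

Thus, for $1<p<\infty$, the unstable cone of $L^p[0,1]$ lies between the stable cones of $L^{p,1/2}$ and $\bigcap_{1\le r<p}L^r$. The case $p=0$ is a direct use of Lemma 3.2 and should be regarded as known; compare the study of maximal elements in $L^0_+$ by Kardaras [11].

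In Banach spaces with a based cone, [5, Theorem 3.2] gives strict minimality of a minimal point of a weakly compact convex set in two cases: the base is bounded, or the point is a point of weak-to-norm continuity. Theorem 3.1 assumes no compactness, and in infinite dimensions $(D)$ excludes a bounded base. For $p<1$ the space $L^p[0,1]$ has no nonzero continuous linear functionals, so no minimal point there can be obtained by linear scalarization.

## 4 Control measure problems

Condition $(D)$ makes sense in every F-lattice, and one may expect Theorem 3.1 to hold without reference to a measure. We show that it does not.

A **Maharam submeasure** on a measurable space $(Z,\Sigma)$ is a monotone subadditive function $\nu:\Sigma\to[0,\infty)$ such that $\nu(E_n)\to0$ whenever $E_n\downarrow\emptyset$. It is countably subadditive. It is also **exhaustive**, i.e., it tends to $0$ along disjoint sequences. A **control measure** for $\nu$ is a finite measure with the same null sets. Talagrand [12] solved Maharam's problem by constructing a Maharam submeasure with no control measure.

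The measurable functions modulo $\nu$-null sets form an F-lattice $L^0(\nu)$, with
$$\|f\|_\nu=\inf\{\varepsilon>0:\ \nu(|f|>\varepsilon)\le\varepsilon\}.$$
Let $Y_\nu=L^0([0,1];L^0(\nu))$ be the F-lattice of measurable, separably valued maps $x:[0,1]\to L^0(\nu)$, with F-norm $\int_0^1\|x(\omega)\|_\nu\,d\omega$. The interval may be replaced by any nonatomic standard probability space. By exhaustivity and dominated convergence, *every* disjoint sequence in $L^0(\nu)$ or in $Y_\nu$ tends to $0$.

We need two lemmas. The first is essentially known; see Christensen [4] and Farah and Zapletal [7], who relate control measures to the Fubini property.

**Lemma 4.1** *Suppose that $\nu$ has no control measure. Then there is a set $G$ with $\nu(G)>0$ and the following property. For every $\delta>0$ there is a finite list of sets $B_1,\dots,B_N$ with $\nu(B_i)<\delta$ such that each point of $G$ belongs to at least half of them.*

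**Proof.** Take a maximal disjoint family of non-null sets on each of which $\nu$ has a control measure. The family is countable, so the complement $G$ of its union satisfies $\nu(G)>0$.

Every finite measure $\mu$ on $G$ that vanishes on $\nu$-null sets is zero. Otherwise, remove from $G$ a maximal disjoint family of $\mu$-null sets of positive submeasure, which is again countable. The remainder is non-null and $\mu$ controls $\nu$ on it, contrary to maximality.

Suppose the assertion fails for some $\delta$. By rational approximation of the coefficients, no convex combination of functions $1_B$, with $B\subset G$ and $\nu(B)<\delta$, has infimum greater than $1/2$ on $G$. In the space of bounded measurable functions on $G$ with the supremum norm, separate these combinations from the open convex set $\{f:\inf f>1/2\}$. This gives a finitely additive probability $\pi$ on $G$ such that $\pi(B)\le1/2$ whenever $\nu(B)<\delta$. Put
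$$s(E)=\inf_{\eta>0}\ \sup\{\pi(B):\ B\subset E,\ \nu(B)<\eta\},\qquad \mu=\pi-s .$$
Both functions are finitely additive and nonnegative, and $\mu(G)\ge1/2$.

Let $E_n\subset G$ and $\nu(E_n)\to0$. Choose $H_n\subset G\setminus E_n$ with $\nu(H_n)<1/n$ and $\pi(H_n)\ge s(G\setminus E_n)-1/n$. Then
$$\pi(H_n\cup E_n)\ge s(G)+\mu(E_n)-1/n,\qquad \limsup_n\pi(H_n\cup E_n)\le s(G).$$
Hence $\mu(E_n)\to0$. So $\mu$ is a nonzero countably additive measure vanishing on $\nu$-null sets, a contradiction. □

The second lemma concerns expanders. Graphs of this kind were first applied to submeasures by Kalton and Roberts [10]. The flows below are finite analogues of the Ponzi schemes of Block and Weinberger [2].

**Lemma 4.2** *There is $c>0$ with the following property. For every $N\ge2$, a set $V$ of $N^2$ elements carries permutations $\sigma_1,\dots,\sigma_5$ such that, for each $S\subset V$ with $|S|\le|V|/2$, there are functions $\psi_i^S:V\to[0,1]$ satisfying*
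$$\sum_{i=1}^5\psi^S_i(v)=(1+c)1_S(v),\qquad \sum_{i=1}^5\psi_i^S(\sigma_i^{-1}v)\le1\qquad(v\in V).$$

**Proof.** Gabber and Galil [8] give five permutations of $V=(\mathbb Z/N\mathbb Z)^2$ such that, for all $S\subset V$,
$$\Big|\bigcup_i\sigma_i(S)\Big|\ge\big(1+d_0(1-|S|/|V|)\big)|S|,\qquad d_0=(2-\sqrt3)/4 .$$
Put $c=d_0/2$ and let $|S|\le|V|/2$. Join a source to each $v\in S$ with capacity $1+c$. Join $v$ to the points $\sigma_i(v)$ of a second copy of $V$ by five edges of infinite capacity. Join each point of that copy to a sink with capacity $1$.

A finite cut that leaves $S'\subset S$ on the side of the source has capacity at least
$$(1+c)|S\setminus S'|+\Big|\bigcup_i\sigma_i(S')\Big|\ge(1+c)|S| .$$
So a maximal flow saturates all edges leaving the source. Let $\psi_i^S(v)$ be its value on the $i$-th edge from $v\in S$, and put $\psi_i^S=0$ outside $S$. □

We can now prove the main result.

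**Theorem 4.1** *Let $\nu$ be a Maharam submeasure and $\mathcal K$ the positive cone of $Y_\nu$. The following are equivalent:*

*(i) $\mathcal K$ is stable;*

*(ii) $Min(A|\mathcal K)=SMin(A|\mathcal K)$ for every closed bounded convex $A\subset Y_\nu$;*

*(iii) $\nu$ has a control measure.*

*If (iii) fails, sets as in $(*)$ exist inside the order interval $[-1,1]$ of $Y_\nu$.*

**Proof.** A control measure $\mu$ defines the same convergence as $\nu$, by the Borel–Cantelli argument. Hence under (iii) we have $Y_\nu=L^0(\lambda\otimes\mu)$, with $\lambda$ Lebesgue measure, and (ii) follows from Theorem 3.1. By Theorem 2.2, (ii) implies (i).

Suppose now that (iii) fails, and take $G$ from Lemma 4.1. For each $n$, choose a list of $N_n\ge2$ sets corresponding to $\delta=2^{-n}$. Repeat each set $N_n$ times, and write the resulting list as $(B_{n,v})_{v\in V_n}$. Here $V_n$ is the set of $N_n^2$ elements from Lemma 4.2, with permutations $\sigma_{n,i}$ and flows $\psi^S_{n,i}$. For $z\in G$, the set
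$$S_n(z)=\{v\in V_n:\ z\notin B_{n,v}\}$$
contains at most half of $V_n$.

Give $\Omega=\prod V_n$ the product of the uniform probabilities. The five maps $\theta_i(\omega)=(\sigma_{n,i}\omega_n)_n$ preserve this measure. Define simple functions $f_{n,i}:\Omega\to L^0(\nu)$ by
$$f_{n,i}(\omega)(z)=\psi_{n,i}^{S_n(z)}(\omega_n)\quad\text{for }z\in G,\qquad f_{n,i}(\omega)(z)=0\quad\text{for }z\notin G .$$
By Lemma 4.2, for all $n$ and $\omega$,
$$\sum_{i=1}^5f_{n,i}(\omega)=(1+c)\,1_{G\setminus B_{n,\omega_n}},\qquad(1)$$
$$\sum_{i=1}^5f_{n,i}(\theta_i^{-1}\omega)\le1_G.\qquad(2)$$

Realize $Y_\nu$ over $\{1,2,\dots\}\times\Omega$, where the $i$-th copy of $\Omega$ has weight $2^{-i}$. Put $k_n(i,\omega)=f_{n,i}(\omega)$ for $i\le5$, and $k_n(i,\omega)=0$ for $i>5$. Since $0\le k_n\le1$, this sequence is convexly bounded. We claim that $\Lambda(k_n)=\emptyset$.

Suppose that $g\in\Lambda(k_n)$. Choose $h_m\in\mathrm{conv}\{k_n:n\ge m\}$ with $\|h_m-g\|\le2^{-m}$. Then $h_m(i,\omega)\to g(i,\omega)$ in $L^0(\nu)$ for almost all $\omega$. The function $h_m(i,\cdot)$ depends only on the coordinates $\omega_n$ with $n\ge m$, and all the values lie in a separable subspace. By Kolmogorov's zero-one law, $g(i,\cdot)$ is almost surely equal to a constant $\gamma_i\in L^0(\nu)$.

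The coefficients of $h_m$ depend neither on $i$ nor on $\omega$. Hence (2) gives $\sum_{i\le5}h_m(i,\theta_i^{-1}\omega)\le1_G$. As the $\theta_i$ preserve the measure, we may pass to the limit and obtain
$$\gamma_1+\dots+\gamma_5\le1_G .$$
On the other hand, by (1), $\sum_{i\le5}h_m(i,\omega)$ equals $(1+c)1_G$ outside $\bigcup_{n\ge m}B_{n,\omega_n}$. This union has submeasure at most $2^{1-m}$. Therefore
$$\gamma_1+\dots+\gamma_5=(1+c)1_G .$$
Since $\nu(G)>0$, this is a contradiction, and the claim is proved.

Let $v_n$ be equal to $1_G$ on $\{n+5\}\times\Omega$ and to $0$ elsewhere. Proposition 2.2 gives sets as in $(*)$, and by construction they lie in $[-1,1]$. In particular, (i) fails. □

### 4.1 Talagrand's submeasure

For the submeasure constructed in [12] the random parameter $\omega$ can be removed. We recall what we need from [12, Sections 3–6].

Let $T=\prod_{n\ge1}\{1,\dots,2^n\}$ and $\alpha(\kappa)=(\kappa+5)^{-3}$. For $X\subset T$, an initial string $s$ of length $i\ge0$, and $j>i$, put
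$$X[s,j]=\{z\in T:\ \text{some point of }X\text{ begins with }(s,z_{i+1},\dots,z_j)\}.$$
Given a submeasure $\varphi$ and a finite set $I$ of positive integers, $X$ is **$(I,\varphi)$-thin** if $\varphi(T\setminus X[s,j])\ge1$ whenever $i<j$ belong to $I$ and $s$ has length $i$.

For each level $\kappa\ge1$ there are two classes of triples $(X,I,w)$, with $X$ clopen and
$$1\le|I|\le L,\qquad w=2^{-\kappa}(L/|I|)^{\alpha(\kappa)}.\qquad(3)$$
The number $L\ge2^{(\kappa+5)/\alpha(\kappa)}$ depends only on the class. In the first class, $X$ is any set of the form $\{z: z_n\ne\tau_n\text{ for all }n\in I\}$. In the second, $X$ is any clopen set that is $(I,\varphi_{\kappa+1,p})$-thin for almost all $p$ with respect to a fixed ultrafilter. The definition of the auxiliary submeasures $\varphi_{\kappa+1,p}$ will not matter. For a clopen set $E$, $\nu(E)$ is the infimum of $\sum w_l$ over finite families of triples with $E\subset\bigcup X_l$. Talagrand proves that $\nu$ is nonzero and exhaustive.

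Allowing countable covers extends $\nu$ to a Maharam submeasure on the Borel sets, and each Borel set can be approximated in $\nu$ by clopen sets. Indeed, the sets so approximable form an algebra on which $\nu$ is still exhaustive. An increasing sequence in this algebra is therefore Cauchy, and by countable subadditivity it converges to its union.

We use the following localization property, which also underlies [12]. If $(X,I,w)$ has level $\kappa$, $s$ has length $i$, and $I'=I\cap(i,j]\neq\emptyset$, then
$$\nu(X[s,j])\le w\,(|I|/|I'|)^{\alpha(\kappa)}.\qquad(4)$$
For the first class this holds because $X[s,j]\subset\{z:z_n\neq\tau_n\text{ for all }n\in I'\}$. For the second, let $i'<j'$ be in $I'$ and let $s'$ have length $i'$. Then $(X[s,j])[s',j']=X[s'',j']$, where $s''$ is $s'$ with its first $i$ entries replaced by $s$. So $X[s,j]$ is $(I',\varphi)$-thin whenever $X$ is $(I,\varphi)$-thin, and (4) follows.

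Let $r_n(z)=(-1)^{z_n}$. The next theorem shows that, for $\nu$, no averaging of these signs obeys a law of large numbers.

**Theorem 4.2** *Let $\nu$ be Talagrand's submeasure and $G$ a Borel set with $\nu(G)>0$. There are $m$ and $\delta>0$ such that, for every finitely supported real sequence $(t_n)_{n>m}$,*
$$\nu\Big\{z\in G:\ \sum t_nr_n(z)\ge\tfrac12\sum|t_n|\Big\}\ge\delta.\qquad(5)$$
*Consequently, no nonzero F-lattice that is an ideal of $L^0(\nu)$ has a stable positive cone.*

**Proof.** Put $\delta=\min\{1,\nu(G)\}/8$. Choose a clopen set $O$, depending on the first $m\ge1$ coordinates, with $\nu(O\triangle G)<\delta$. Then $\nu(O)>4\delta$. We may assume that $\sum|t_n|=1$, and we put $t_n=0$ for $n\le m$. It suffices to show that the clopen set
$$F=\Big\{z\in O:\ \sum t_nr_n(z)\ge\tfrac12\Big\}$$
has $\nu(F)\ge2\delta$. Suppose instead that $F$ is covered by finitely many triples $(X_l,I_l,w_l)$ with $\sum w_l<2\delta\le1/4$.

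We first assign to each of these triples $(X,I,w)$ an interval of integers $J$, either equal to $(0,m]$ or contained in $(m,\infty)$, such that
$$\sum_{n\in J}|t_n|\le w,\qquad |I\cap J|\ge w|I|/8.\qquad(6)$$
If at least half of $I$ lies in $(0,m]$, take $J=(0,m]$. Otherwise let $q=\lceil1/w\rceil\le2/w$. By (3), $|I|\ge32/w$. So $I\cap(m,\infty)$ can be split into $q$ consecutive groups, each of size at least $|I|/(4q)\ge w|I|/8$. The intervals spanned by these groups are disjoint, so one of them satisfies (6).

By (3) we also have $w\ge2^{-\kappa}$, where $\kappa$ is the level of the triple. Hence (4) and (6) give, for every interval $(i,j]\supset J$ and every string $s$ of length $i$,
$$\nu(X[s,j])\le w(8/w)^{\alpha(\kappa)}\le w\,2^{(\kappa+3)\alpha(\kappa)}\le2w.\qquad(7)$$

Call the following intervals *blocks*: $(0,m]$, and the maximal intervals of the union of those $J_l$ that lie in $(m,\infty)$. Each $J_l$ is contained in one block. We construct $z\in T$ from left to right. Outside the blocks, choose $z_n$ so that $t_nr_n(z)=|t_n|$. On reaching a block $(i,j]$, let $s=(z_1,\dots,z_i)$. By (7), the union of the sets $X_l[s,j]$ with $J_l\subset(i,j]$ has submeasure less than $4\delta$. Some $y\in O$ lies outside this union, and we put $z_n=y_n$ for $i<n\le j$. Then $z$ avoids all these $X_l$, whatever its later coordinates are.

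The choice on the first block ensures that $z\in O$. By (6),
$$\sum t_nr_n(z)\ge1-2\sum w_l\ge\tfrac12 .$$
Thus $z\in F\setminus\bigcup X_l$, a contradiction. This proves (5).

Now let the F-lattice $Y\neq\{0\}$ be an ideal of $L^0(\nu)$. It contains $1_H$ for some non-null set $H$. Applying (5) to $r_n$ and $-r_n$, we see that every non-null set splits into two non-null sets. So $H$ contains disjoint non-null sets $G,G_1,G_2,\dots$. With $m$ and $\delta$ as above, put
$$k_n=(1+r_n)1_G\quad(n>m),\qquad v_n=1_{G_n}.$$
The sequence $(k_n)$ is order bounded. By (5), two convex combinations of the $k_n$ with disjoint index sets differ by at least $1$ on a set of submeasure at least $\delta$. As in Section 3, convergence in $Y$ implies convergence in $L^0(\nu)$. Hence $\Lambda(k_n)=\emptyset$, and Proposition 2.2 applies. □

## 5 Concluding remarks

The weakly compact base in [1, Theorem 4.2] can be replaced by condition $(C)$ in every F-lattice, and by condition $(D)$ in ideals of functions over a σ-finite measure. Theorems 4.1 and 4.2 show that the second replacement is not valid in general. Even the convergence to zero of all disjoint sequences does not give stability for order bounded convex sets under convex perturbations.

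Two questions remain open. First, Theorem 2.2 characterizes the equality $Min=SMin$ in all F-lattices, but we have shown that stability implies this equality only in particular classes, such as those of Corollary 3.1 and Theorem 4.1. Since Theorem 2.1 requires only density, the two properties may differ. The space $\bigcap_{r>p}\ell^r$, $1\le p<\infty$, which fails $(D)$, is a test case. Second, we do not know whether $Y_\nu$ can be replaced by $L^0(\nu)$ in Theorem 4.1 for every Maharam submeasure $\nu$.

## References

[1] Bednarczuk E.M., Bishop-Phelps cones and convexity: applications to stability of vector optimization problems, INRIA Rapport de recherche no. 2806 (1996)

[2] Block J., Weinberger S., Aperiodic tilings, positive scalar curvature, and amenability of spaces, J. Amer. Math. Soc. (1992), vol. 5, 907-918

[3] Casini E., Miglierina E., The geometry of strict maximality, SIAM J. Optim. (2010), vol. 20, 3146-3160

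[4] Christensen J.P.R., Some results with relation to the control measure problem, in: Vector Space Measures and Applications II, Lecture Notes in Math., vol. 645, Springer (1978)

[5] Daniilidis A., De Bernardi C.A., Miglierina E., ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509 (2024)

[6] Delbaen F., Schachermayer W., A general version of the fundamental theorem of asset pricing, Math. Ann. (1994), vol. 300, 463-520

[7] Farah I., Zapletal J., Between Maharam's and von Neumann's problems, arXiv:math/0401134 (2004)

[8] Gabber O., Galil Z., Explicit constructions of linear-sized superconcentrators, J. Comput. System Sci. (1981), vol. 22, 407-420

[9] Kadec M.I., Pełczyński A., Bases, lacunary sequences and complemented subspaces in the spaces $L_p$, Studia Math. (1962), vol. 21, 161-176

[10] Kalton N.J., Roberts J.W., Uniformly exhaustive submeasures and nearly additive set functions, Trans. AMS (1983), vol. 278, 803-816

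[11] Kardaras C., Maximality and numéraires in convex sets of nonnegative random variables, J. Funct. Anal. (2015), vol. 268, 3219-3231

[12] Talagrand M., Maharam's problem, Ann. of Math. (2008), vol. 168, 981-1009; arXiv:math/0601689

[13] Žitković G., Convex compactness and its applications, Math. Financ. Econ. (2010), vol. 3, 1-12
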